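# The Computational Price of Learning from Relative Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity measure between $n$ queries and $n$ objects is often learned from triplets, each stating which of two objects is closer to a query. With exponential time, a model of rank $r$ can be learned from $O(nr\log n)$ triplets, whatever its margin. We show that efficient learners need polynomially more, under a standard hardness assumption for sparse noisy parities. No learner running in time $2^{n^{o(1)}}$ beats random guessing with $n^{3/2-\delta}$ triplets, even when a model of rank $\log n$ has polynomially small error. With $n^{6/5-\delta}$ triplets, the same holds for data that such a model orders perfectly. If a query may have two non-zero features, the first bound rises to $n^{2-\delta}$. These bounds apply to predictors of any form. We also give an algorithm that outputs a low-rank model from $n^{3/2}\,\mathrm{polylog}\,n$ triplets in quasi-polynomial time, even for quasi-polynomially small margins, provided that no pair of items is sampled too often. The distributions of the first lower bound satisfy this condition, so $3/2$ is the exact exponent in that setting.

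## 1. Introduction

Retrieval systems commonly score a query $\mathbf q$ against an object $\mathbf p$ by a bilinear form $\mathbf q^\top W\mathbf p$, and learn $W$ from triplets. Chechik et al. (2009) do so with first-order updates, and Crammer & Chechik (2012) accelerate learning by maintaining a distribution over matrices. Both treat all $n^2$ entries of $W$ as free parameters. A good similarity matrix often has low rank, and then far fewer triplets should be needed. We ask whether an efficient learner can realize this saving.

The statistical side is understood: for rank $r$, about $nr$ triplets suffice, up to a logarithm (Srebro et al., 2004; Alon et al., 2024). Efficient methods fall into two groups. Convex relaxations of the rank exploit it, but need a large margin (Srebro & Shraibman, 2005) or a specific sampling and noise model (Jain et al., 2016). For margin $\gamma$ their sample bounds grow as $n/\gamma^2$. Linear programming over all entries needs no margin, but uses about $n^2$ triplets.

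Hardness results for this problem concern finding an embedding that fits given triplets (McFee & Lanckriet, 2011; Arvanitakis et al., 2026). They do not rule out efficient prediction. For example, finding the best ranking is NP-hard, yet Hazan et al. (2012) compete with it efficiently at a near-optimal rate.

We prove lower bounds that hold for every predictor. They show that the advantages of the two groups cannot be combined, even on noise-free data. We then describe an algorithm that attains the exponent $3/2$ of our first bound. As far as we know, these are the first such lower bounds for triplets, and the first algorithm with this sample size for arbitrary labels and margins this small.

The closest earlier work is that of Daniely et al. (2013), on agnostic learning of halfspaces over sparse vectors, and of Barak & Moitra (2016), who found the exponent $3/2$ in noisy tensor completion. Our score has only pairwise terms, so it cannot express a parity of three items. Instead we hide parities in the choice of which triplets appear. The construction uses the nearly acyclic cycles familiar from ordering problems (Guruswami et al., 2011) and binary weights in the style of Goldmann et al. (1992). The algorithm combines the Rademacher analysis of Barak & Moitra, rounding by conditioning (Barak et al., 2011; Raghavendra & Tan, 2012), and the transform of Forster (2002).

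**Notation:** Logarithms are to base 2, except $\ln$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\oplus$ for bitwise exclusive-or. For a bit string $u$, $u_{<a}$ denotes its first $a-1$ bits and $\mathrm{val}(u)=\sum_a2^{a-1}u_a$. A hat marks an average over the training sample.

## 2. Problem Setting

There are $n$ queries and $n$ objects, together called *items*. They are represented by standard basis vectors, except in Theorem 1(b). An *example* $z=(i,j,k,y)$ consists of a query $i$, two distinct objects $j,k$ and a label $y\in\{\pm1\}$. A matrix $W$ errs on $z$ if $y(W_{ij}-W_{ik})\le0$. We write $\mathrm{err}(W)$ for the probability of this event under a distribution $\mathcal P$. The benchmark is

$$\mathrm{opt}_{r,\gamma}(\mathcal P)=\min_{\mathbf a_i,\mathbf b_j\in[-1,1]^r}\ \Pr_{\mathcal P}\big[\,y\langle \mathbf a_i,\mathbf b_j-\mathbf b_k\rangle<\gamma\,\big]. \tag{1}$$

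One extra coordinate gives all $\mathbf b_j$ the same norm and turns these comparisons into comparisons of Euclidean distances. Our lower bounds therefore also cover ordinal embedding.

By the theorem of Warren (1968), $n^3$ quadratic polynomials in $2nr$ variables take $\exp(O(nr\log n))$ sign patterns. Hence, for $T$ independent examples,

$$\mathbb E\sup_{\mathrm{rank}\,W\le r}\big|\mathrm{err}(W)-\widehat{\mathrm{err}}(W)\big|=O\Big(\sqrt{nr\log n/T}\Big). \tag{2}$$

A *learner* receives $T$ independent examples and a fresh unlabeled triplet, and predicts its label by any method. Its error is the overall probability of a wrong prediction.

**Definition 1** *A family of distributions is* hard with $T(n)$ examples *if there is $c>0$ with the following property. For every $\epsilon>0$, every learner that uses $T(n)$ examples and time $2^{n^c}$, and all large $n$, some member of the family gives the learner error above $1/2-\epsilon$.*

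**Definition 2** *A distribution is* $C$-spread *if each of the pairs $(i,j)$, $(i,k)$ and $(j,k)$ takes every value with probability at most $C/n^2$.*

This condition does not restrict the labels, and it allows the third item to be a function of the other two. For example, suppose that the items fall into $C\ge2$ equal classes, the query is uniform, and one object is drawn from its class and one from outside it. The resulting distribution is $C$-spread.

## 3. Noisy Parity Equations

We first recall the problem on which the lower bounds rest. Take disjoint blocks $V_1,\dots,V_w$ of size $N$, with a uniform secret bit $c_v$ for each element. An instance consists of $M$ independent equations $(v_1,\dots,v_w,\chi)$, where the $v_l\in V_l$ are uniform. In the *planted* case $\chi=c_{v_1}\oplus\dots\oplus c_{v_w}\oplus e$, where $e=1$ with probability $\eta$. In the *null* case $\chi$ is a fair bit. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

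**Assumption 1** *Let $w\in\{3,4\}$, let $0<\nu<\beta<1$ be constants, and set*

$$M=\big\lceil N^{w/2-(w/2-1)\beta}\big\rceil,\qquad \eta=N^{-\nu}. \tag{3}$$

*There is $c>0$ such that every test running in time $2^{N^c}$ has advantage at most $1/\log^2N$ for all large $N$.*

This is the sub-exponential form of the sparse parity-with-noise assumption, which goes back to Feige (2002) and Alekhnovich (2003). The version with blocks follows from the usual one by discarding a constant fraction of the equations.

Typically the smallest linear dependency among the equations has size about $N^\beta$. The condition $\nu<\beta$ says that each dependency contains many noisy equations, as in Applebaum et al. (2017). The search assumption of Applebaum et al. (2010), with $w=3$ and $\beta=\nu=1/5$, lies on the boundary of this range. Sum-of-squares lower bounds give further evidence (Kothari et al., 2017).

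## 4. Hiding a Low-Rank Similarity

Let $N=\lfloor n/2\rfloor$. For $w=3$, the block $V_1$ consists of queries, and $V_2,V_3$ consist of objects. Unused items get the zero vector.

Call a map $F_y(u,e)\in\{0,1\}^D$, defined for $y\in\{\pm1\}$ and $u,e\in\{0,1\}^D$, *triangular* if it is efficiently computable and each output bit has the form

$$F_y(u,e)_a=u_a\oplus e_a\oplus\phi_a(y,u_{<a},e_{<a}). \tag{4}$$

Each such map defines a random list of examples, as in Fig. 1.

> **Construction 1: planted pool**
>
> **Input parameters:** A triangular map $F$, an integer $M$ and a rate $\eta$.
>
> **Initialize:** Give each item $v$ a uniform code $c_v\in\{0,1\}^D$.
>
> **For** each of $M$ independent candidates
> - Draw $v_l\in V_l$ and $y$ uniformly. Draw $e$ with independent bits, each equal to 1 with probability $\eta$.
> - Set $u=c_{v_1}\oplus c_{v_2}$. Set $u'=c_{v_3}$ if $w=3$, and $u'=c_{v_3}\oplus c_{v_4}$ if $w=4$.
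> - Keep the candidate if $u'=F_y(u,e)$.
>
> **Output:** The list of kept tuples $(v_1,\dots,v_w,y)$.

*Figure 1.* The planted pool. In the *null pool* each candidate is instead kept independently with probability $2^{-D}$, so the labels are independent fair signs.

Call the codes *balanced* if, in every block, every string is the code of a fraction of the items between $2^{-D-1}$ and $2^{-D+1}$. We always have $2^D\le\sqrt N$, so by Chernoff's bound the codes are balanced with probability $1-o(1)$. By (4), $F_y(\cdot,e)$ is a bijection, so the condition for keeping a candidate determines any one code from the others. This gives the following fact.

**(B)** *If the codes are balanced, and we fix $y$, $e$ and all items of a candidate but one, then it is kept with probability between $2^{-D-1}$ and $2^{-D+1}$.*

### 4.1. Nearly Consistent Triplets

Our first map moves a binary counter by a short positive step, in the direction given by the label. With $B=2^D$, let

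$$\mathrm{val}(F_y(u,e))\equiv \mathrm{val}(u)-y\,(1+\mathrm{val}(e))\pmod B. \tag{5}$$

Reducing (5) modulo $2^a$ shows that $F$ is triangular. A kept candidate satisfies $y(\mathrm{val}(u)-\mathrm{val}(u'))\ge1$ unless it *wraps*, meaning that the integer on the right of (5) lies outside $[0,B)$. The value of the counter has low rank, since

$$\mathrm{val}(c\oplus c')-\frac{B-1}2=-\sum_{a=1}^D2^{a-2}(-1)^{c_a}(-1)^{c'_a}. \tag{6}$$

**Theorem 1** *Let Assumption 1 hold, fix $0<\delta<1/2$, and let $r=\lfloor\log n\rfloor$.*

*(a) The family of $36$-spread distributions with $\mathrm{opt}_{r,n^{-\delta}}\le n^{-\delta/5}$ is hard with $n^{3/2-\delta}$ examples.*

*(b) Allow a query to be a sum of two standard basis vectors. The family of distributions on which some $n\times n$ matrix of rank at most $r$ has error at most $n^{-\delta/5}$ is hard with $n^{2-\delta}$ examples.*

In both cases, counting sign patterns as in (2) shows that $O(n\log^2n)$ examples suffice for an unbounded learner to reach any small constant error. Part (b) says that, already with two-sparse queries, an efficient learner needs almost as many examples as a full matrix has entries.

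The proof rests on a lemma that removes the planted bits one at a time.

**Lemma 2** *Let $F$ be triangular. A test with advantage $\epsilon$ between the planted and null pools gives a test with advantage $\epsilon/D$ for the parity problem with the same $w,N,M,\eta$. The running time increases by a polynomial.*

**Proof:** Let $H_a$ be the pool in which a candidate is kept if $u'$ agrees with $F_y(u,e)$ on the first $a$ bits and an independent coin of bias $2^{-(D-a)}$ succeeds. Then $H_0$ is the null pool and $H_D$ is the planted pool. By (4), agreement on bit $a$ means

$$c_{v_1,a}\oplus\dots\oplus c_{v_w,a}\oplus e_a=\phi_a(y,u_{<a},e_{<a}).$$

Given a parity instance, choose $a\in\{1,\dots,D\}$ uniformly and draw the first $a-1$ bits of all codes. For each equation $(v_1,\dots,v_w,\chi)$, draw $y$ and $e_{<a}$. Keep the candidate if the first $a-1$ bits agree, $\chi=\phi_a(y,u_{<a},e_{<a})$, and a coin of bias $2^{-(D-a)}$ succeeds.

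A planted instance produces exactly $H_a$, and a null instance produces exactly $H_{a-1}$. Run the pool test on the result. The differences telescope when averaged over $a$. ∎

**Proof:** (of Theorem 1) Use (3) with $\beta=\delta/2$ and $\nu=\delta/4$, and use (5) with $D=\lceil\frac\delta4\log N\rceil$. Take $w=3$ for (a) and $w=4$ for (b). The null pool has expected size

$$\bar M=M2^{-D}\ge\tfrac12N^{w/2-3\delta/4}.$$

Given the codes, the kept candidates are independent draws from a distribution $\mathcal P$. We show that $\mathcal P$ belongs to the stated family when the codes are balanced.

By (B), conditioning on being kept multiplies by at most 4 the probability of any event that does not involve one of the items. For $w=3$, each pair therefore has probability at most $4/N^2\le36/n^2$.

Before conditioning, $u$ is independent of $(y,e)$ and takes each value with probability at most $2/B$. Exactly $1+\mathrm{val}(e)$ values wrap, and $\mathbb E\,\mathrm{val}(e)\le\eta B$. A candidate thus wraps with probability at most $2(1/B+\eta)$. Under $\mathcal P$ this probability is at most $8(1/B+\eta)\le16N^{-\delta/4}$, which is below $n^{-\delta/5}$ for large $n$.

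Let $\psi(u)=(\mathrm{val}(u)-\frac{B-1}2)/B$. For (a), set $W_{ij}=\psi(c_i\oplus c_j)$ for $j\in V_2$ and $W_{ik}=\psi(c_k)$ for $k\in V_3$. By (6), $W$ factors through vectors in $[-1,1]^{D+1}$, with the last coordinate serving $V_3$. It has margin at least $1/B\ge n^{-\delta}$ on every example that does not wrap.

For (b), let $V_1,V_3$ index rows and $V_2,V_4$ index columns. The query is the sum of the basis vectors of $v_1$ and $v_3$, and the objects are $v_2$ and $v_4$. Set $W_{vv'}=\psi(c_v\oplus c_{v'})$ on $V_1\times V_2$ and on $V_3\times V_4$, and zero elsewhere. The rank is at most $2D\le r$, and the score difference is $\psi(u)-\psi(u')$.

Now suppose that a learner has error at most $1/2-\epsilon$ on the family, using $T=n^{w/2-\delta}=o(\bar M)$ examples. Test a pool as follows. Accept if it has fewer than $\bar M/2$ entries. Otherwise train on the first $T$ entries, and accept if the next label is predicted correctly.

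The planted pool is accepted with probability at least $1/2+\epsilon-o(1)$, and the null pool with probability $1/2+o(1)$. Lemma 2 gives advantage $\Omega(\epsilon/\log N)$ for the parity problem. This contradicts Assumption 1 if the learner runs in time $2^{n^c}$ with $c$ small enough. ∎

### 4.2. Consistent Triplets

The errors above arise because a cycle cannot be ordered linearly. We remove them by letting each query cut the cycle at a place that none of its own examples crosses. Noise in the leading bits can obstruct every cut. We therefore provide several copies of these bits, and each query uses a copy that is free of noise on its examples.

Let $B$ and $s\ge4$ be powers of two. A string now has parts $u=(u^0,u^1,\dots,u^s)$, where $u^0$ has $\log B$ bits and every other part has $\log s$ bits. Thus $2^D=Bs^s$. Put $\mathrm{val}_h(u)=\mathrm{val}(u^0)+B\,\mathrm{val}(u^h)$, and define $F$ by

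$$\mathrm{val}_h(F_y(u,e))\equiv\mathrm{val}_h(u)-y\,(1+\mathrm{val}_h(e))\pmod{sB},\qquad h=1,\dots,s. \tag{7}$$

These congruences agree modulo $B$, so $F$ is well defined. It is triangular for the same reason as (5). A candidate now *wraps* if its low parts $u^0,e^0$ wrap in the sense of (5).

**Theorem 3** *Let Assumption 1 hold, fix $0<\delta<\alpha\le1/5$, and let $r=\lfloor\log n\rfloor$. The family of distributions with $\mathrm{opt}_{r,n^{-\alpha}}=0$ is hard with $n^{1+\alpha-\delta}$ examples.*

Noise-free data with margin $\gamma=n^{-\alpha}$ therefore require almost $n/\gamma$ examples. No efficient learner can have a bound that is nearly linear in $n$ and logarithmic in $1/\gamma$.

The theorem also applies to the mistake bound model of Crammer & Chechik (2012). Run an online learner with mistake bound $K$ on $4K$ independent examples, and stop it at a uniformly random round. Its error is at most $1/4$. So no efficient online learner has mistake bound $n^{6/5-\delta}$ on sequences separable with rank $\log n$ and margin $n^{-1/5}$. In contrast, halving over sign patterns makes $O(n\log^2n)$ mistakes.

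**Proof:** Let $s\ge4/\delta$ be a constant power of two, and let $B$ be the power of two in $(N^\alpha/(2s),N^\alpha/s]$. Use (3) with $w=3$, $\nu=\alpha$ and $\beta=1-4\alpha+\delta$. Then $\nu<\beta<1$ and $M=\lceil N^{1+2\alpha-\delta/2}\rceil$. Put

$$\bar M=M2^{-D}=\Theta(N^{1+\alpha-\delta/2}),\qquad\Lambda=2\bar M/N\ge1.$$

Note that $\Lambda(\eta+1/B)=O(N^{-\delta/2})$.

*Every query has a clean counter and few wraps.* Fix balanced codes and a query $i$. By (B), a given candidate has query $i$, wraps and is kept with probability at most $(\Lambda/M)\cdot2(1/B+\eta)$. Candidates are independent, so the probability that $s$ or more do so is at most

$$\big(2\Lambda(1/B+\eta)\big)^s=O(N^{-2}).$$

Next suppose that for every $h\in\{1,\dots,s\}$, some kept candidate with query $i$ has $e^h\ne0$. Choose one for each $h$, and group the indices $h$ by the chosen candidate. There are at most $s^s$ groupings. By (B) and a union bound over the candidates, a grouping with $g$ groups occurs with probability at most $\Lambda^g(\eta\log s)^s$. The total is at most $(s\Lambda\eta\log s)^s=O(N^{-2})$.

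Thus, with probability $1-o(1)$, every query $i$ has fewer than $s$ wrapping examples, and has an index $h=h_i$ with $e^h=0$ on all its examples.

*The pool is then separable.* Divide the cycle $\mathbb Z_{sB}$ into $s$ arcs of length $B$, starting at the multiples of $B$. By (7), an example of query $i$ moves $\mathrm{val}_h$ in direction $-y$ by a step $1+\mathrm{val}(e^0)\in[1,B]$. It crosses one boundary between arcs if it wraps, and none otherwise. So some boundary, say the one just before arc $p_i$, is never crossed. Cut the cycle there, by defining

$$\mathrm{pos}_i(u)=\mathrm{val}(u^0)-\frac{B-1}2+B\big((\mathrm{val}(u^{h_i})-p_i)\bmod s\big).$$

Every example of query $i$ has $y(\mathrm{pos}_i(u)-\mathrm{pos}_i(u'))\ge1$. Set $W_{ij}=\mathrm{pos}_i(c_i\oplus c_j)/(sB)$ for $j\in V_2$ and $W_{ik}=\mathrm{pos}_i(c_k)/(sB)$ for $k\in V_3$. The margin is at least $1/(sB)\ge n^{-\alpha}$.

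The first two terms of $\mathrm{pos}_i$ use $\log B+1$ coordinates, as before. For the last term, give each object $v$ a list of $2s^2$ indicators, recording its block together with the value of $c_v^h$ for each $h$. The query stores the required values, which lie in $[0,1)$ after division by $sB$, in the coordinates with $h=h_i$, and zeros in the others. All vectors lie in $[-1,1]^r$ for large $n$. So the uniform distribution on the pool belongs to the family.

*The test.* We resample from the pool, following Daniely et al. (2014). Accept if the pool has fewer than $\bar M/2$ entries. Otherwise draw $T=n^{1+\alpha-\delta}$ training entries and one test entry, uniformly with replacement, and accept if the learner is correct.

A learner with error at most $1/2-\epsilon$ accepts the planted pool with probability at least $1/2+\epsilon-o(1)$. In the null pool, the test entry is outside the training set except with probability $2T/\bar M=o(1)$, and its label is then an independent fair sign. Lemma 2 again contradicts Assumption 1. ∎

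## 5. Learning a Pseudo-Distribution over Matrices

We now show that the exponent in Theorem 1(a) is the right one. The algorithm fits a relaxed distribution over low-rank models, conditions it on a few items, and replaces the marginal of every item by a suitable center.

Let $d=r+1$ and $\rho=1/\lceil20r/\gamma\rceil$. Each item $v$ has a variable $x_v$ in the grid $\Sigma=(\rho\mathbb Z\cap[-1,1])^r$. A *shift* is one of the $d$ vectors $0,\rho\mathbf e_1,\dots,\rho\mathbf e_r$. For an example $z$, let $\mathrm{viol}_z(x)\in\{0,1\}$ indicate that

$$y\langle x_i+\zeta,\ (x_j+\zeta')-(x_k+\zeta'')\rangle\le0\quad\text{for some shifts }\zeta,\zeta',\zeta''.$$

Rounding and shifting change each coordinate by at most $2\rho$, and so change a score difference by at most $16r\rho<\gamma$. Hence some grid assignment $x^*$ has $\mathbb E_{\mathcal P}\,\mathrm{viol}_z(x^*)\le\mathrm{opt}_{r,\gamma}$.

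Let $\mathcal F_\ell$ be the span of the functions of at most $\ell$ variables. A *pseudo-expectation of level $\ell$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal F_{2\ell}$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}G^2\ge0$ for all $G\in\mathcal F_\ell$. It gives consistent probability distributions to all sets of at most $\ell$ variables. *Pinning* $t$ variables means conditioning on values for them that have positive probability, and it leaves level $\ell-t$. Pseudo-expectations form the feasible set of a semidefinite program of size $(n|\Sigma|)^{O(\ell)}$, with the uniform distribution in its relative interior.

To define the center of a distribution $\mu$ on $\Sigma$, let $X=(1,x+\zeta)\in\mathbb R^d$, where $x\sim\mu$ and $\zeta$ is a uniform shift. We find an invertible matrix $A$ such that

$$\mathbb E\,UU^\top\succeq \frac{I}{3d},\qquad U=\frac{AX}{|AX|}. \tag{8}$$

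Start with $A=I$. While some unit vector $\theta$ has $\mathbb E\langle\theta,U\rangle^2<1/(3d)$, replace $A$ by $(I+\theta\theta^\top)A$. Each step changes the potential $\mathbb E\ln|AX|-\frac1d\ln|\det A|$ by at most $\frac1{2d}-\frac{\ln2}d<-\frac1{6d}$. The potential starts at no more than $\ln(2\sqrt d)$. For fixed $x$, the $d$ values of $X$ have determinant $\pm\rho^r$, so Hadamard's inequality keeps the potential at least $\ln\rho$. The process therefore stops after $O(d\log(d/\rho))$ steps. The *center* $\bar x$ is given by

$$(1,\bar x)=\frac{\mathbb E\,[X/|AX|]}{\mathbb E\,[1/|AX|]}. \tag{9}$$

> **Algorithm 2: pin and center**
>
> **Input parameters:** A sample, a level $\ell$ and an accuracy $\epsilon'$.
>
> **Initialize:** Find a level-$\ell$ pseudo-expectation that minimizes the sample average of $\tilde{\mathbb E}\,\mathrm{viol}_z$ to within $\epsilon'$.
>
> **For** every pinning $\omega$ of at most $\ell-3$ variables
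> - Compute the center $\bar x_v$ of the conditional marginal of each item.
> - Set $W^\omega_{ij}=\langle\bar x_i,\bar x_j\rangle$.
>
> **Output:** The matrix $W^\omega$ with the smallest training error.

*Figure 2.* The algorithm for spread distributions. Running time counts arithmetic operations and square roots.

**Theorem 4** *Let $C,r\ge1$ and $\gamma,\epsilon\in(0,1)$. There is an algorithm that takes $T=n^{3/2}\,\mathrm{poly}(C,r,1/\epsilon,\log n)$ examples from any $C$-spread distribution $\mathcal P$, runs in time $\exp(\mathrm{poly}(C,r,1/\epsilon,\log(n/\gamma)))$, and returns a matrix $W$ of rank at most $r$ with*

$$\mathbb E\,\mathrm{err}(W)\le54(r+1)^3\,\mathrm{opt}_{r,\gamma}(\mathcal P)+\epsilon.$$

The theorem is unconditional, and its sample size does not depend on the margin. On the family of Theorem 1(a), it reaches error $o(1)$ from $n^{3/2}\,\mathrm{polylog}\,n$ examples in quasi-polynomial time. With $n^{3/2-\delta}$ examples, time $2^{n^c}$ does not suffice for any constant advantage on that family.

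We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) in integrated form. If $Y_i$ are independent, symmetric, mean-zero matrices of order $p\ge2$, and $Y_i^2\preceq H_i$ for fixed matrices $H_i$, then

$$\mathbb E\Big\|\sum_iY_i\Big\|=O\Big(\big\|\textstyle\sum_iH_i\big\|^{1/2}\sqrt{\log p}\Big). \tag{10}$$

A *probe* is a choice of functions $f_i,g_j,h_k:\Sigma\to[-1,1]$ for all queries $i$ and objects $j,k$. Each is evaluated on the variable of its own item, and a bar denotes its mean under $\tilde{\mathbb E}$. The *deviation* of a probe on a triplet is

$$\mathrm{dev}(i,j,k)=\big|\tilde{\mathbb E}[f_ig_jh_k]-\bar f_i\bar g_j\bar h_k\big|.$$

The proof uses three lemmas. The first shows that centers predict well where deviations are small. The second shows that pinning makes deviations small under $\mathcal P$. The third transfers this to the sample.

**Lemma 5** *Let $\tilde{\mathbb E}$ have level at least 3, and let $W$ be formed from the centers of its marginals. There are $K=d^3+d^6$ probes such that every example $z$ satisfies*

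$$(3d)^{-3}\,\mathbf 1[W\text{ errs on }z]\le2\,\tilde{\mathbb E}\,\mathrm{viol}_z+\sum_{\text{probes}}\mathrm{dev}(i,j,k).$$

**Proof:** Let $A_v,X_v,U_v$ be as in (8), with independent shifts. On vectors $(a_0,\mathbf a),(b_0,\mathbf b),(c_0,\mathbf c)\in\mathbb R^d$, consider the non-zero trilinear form $y(\langle\mathbf a,\mathbf b\rangle c_0-\langle\mathbf a,\mathbf c\rangle b_0)$. Compose its arguments with $A_i^{-1},A_j^{-1},A_k^{-1}$, and scale it so that its coefficient vector has unit norm. Let $P$ be its value at $(U_i,U_j,U_k)$.

Then $|P|\le1$, and $P>0$ whenever $\mathrm{viol}_z=0$. Under the joint distribution of $(x_i,x_j,x_k)$, the mean of $P^2-P$ is therefore at most $2\tilde{\mathbb E}\,\mathrm{viol}_z$.

Under the product of the three marginals, (8) gives $\mathbb EP^2\ge(3d)^{-3}$. By (9), $\mathbb EU_v$ is a positive multiple of $A_v(1,\bar x_v)$. So $\mathbb EP$ is a positive multiple of $y(W_{ij}-W_{ik})$. If $W$ errs, the product mean of $P^2-P$ is at least $(3d)^{-3}$.

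Finally, expand $P^2-P$ into $K$ terms with coefficients in $[-1,1]$. Each term is a product of three monomials, in the coordinates of $U_i$, $U_j$ and $U_k$ respectively. Averaging each monomial over its shift gives a probe that does not depend on $z$. The joint and product means of the term differ by at most the deviation of that probe. ∎

The next proof uses the fact that logarithmically many random graphs approximate their mean spectrally, as in Alon & Roichman (1994).

**Lemma 6** *Let $\mathcal P$ be $C$-spread and let $\tilde{\mathbb E}$ have level $S(L+1)+3$. There is a random pinning $\omega$, obtained by choosing a random set of at most $S(L+1)$ variables and drawing their values from $\tilde{\mathbb E}$, with the following property. For every probe, which may depend on $\omega$, the deviation after pinning satisfies*

$$\mathbb E_\omega\,\mathbb E_{\mathcal P}\,\mathrm{dev}=O\Big(C\sqrt{\ln|\Sigma|/S}+\sqrt C\,(\log n/L)^{1/4}\Big).$$

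**Proof:** Draw $S$ independent batches. Each consists of a list $J$ of $L$ independent uniform queries and one uniform object $u$. Let $v$ be another independent uniform object. By the chain rule, the conditional mutual informations between $x_v$ and the successive batches sum to at most $\ln|\Sigma|$. So some batch contributes at most $\iota=\ln|\Sigma|/S$ in expectation. Let $\omega$ pin the earlier batches, and let $(J,u)$ be this batch. Then, averaged over all choices,

$$I(x_v;x_J\mid\omega)+I(x_v;x_u\mid\omega,x_J)\le\iota.$$

We work conditionally on $\omega$. Let $\xi$ be the values of $x_J$, and let $g_j^\xi$, $h_k^\xi$ and $\mathrm{Cov}_\xi$ denote means and covariances given $\xi$. Pinsker's inequality yields

$$\mathbb E(g_v^\xi-\bar g_v)^2\le2\iota,\qquad\mathbb E(h_v^\xi-\bar h_v)^2\le2\iota,\qquad\mathbb E\,\mathrm{Cov}_\xi(g_u,h_v)^2\le2\iota. \tag{11}$$

For $i\in J$, the value $f_i$ is determined by $\xi$. Therefore

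$$\mathrm{dev}(i,j,k)\le\mathbb E_\xi\big[\,|\mathrm{Cov}_\xi(g_j,h_k)|+|g_j^\xi-\bar g_j|+|h_k^\xi-\bar h_k|\,\big]. \tag{12}$$

Let $P_i$ be the matrix with entries $P_i(j,k)=n^2\,\mathcal P(i,j,k)$. Let $P_J$ be its average over $i\in J$, and $\bar P$ its average over all queries. Since $\mathcal P$ is $C$-spread, the row and column sums of $P_i$ are at most $C$, so $\|P_i\|\le C$. Also, the entries of $\bar P$ are at most $C/n$.

The queries in $J$ are uniform and independent of $\omega$. So $\mathbb E_\omega\mathbb E_{\mathcal P}\,\mathrm{dev}$ is at most the expectation of the right side of (12), summed over $j,k$ with weights $P_J(j,k)/n$. These weights have expected total 1. By (11), the last two terms of (12) contribute at most $2C\sqrt{2\iota}$.

Covariance is a positive semidefinite form on $\mathcal F_1$, and all variances are at most 1. Taking tensor squares, $\mathrm{Cov}_\xi(g_j,h_k)^2=\langle\mathbf s_j,\mathbf t_k\rangle$ for vectors of norm at most 1. Hence

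$$\frac1n\sum_{j,k}P_J(j,k)\,\mathrm{Cov}_\xi(g_j,h_k)^2\le\|P_J-\bar P\|+\frac C{n^2}\sum_{j,k}\mathrm{Cov}_\xi(g_j,h_k)^2.$$

By (10), applied to symmetric dilations, and by (11), this has expectation $O(C\sqrt{\log n/L})+2C\iota$. By Cauchy–Schwarz, the first term of (12) contributes at most the square root of this quantity. ∎

The exponent $3/2$ enters in the last lemma. Its proof follows Barak & Moitra (2016), with the diagonal reweighting of Hsieh et al. (2023).

**Lemma 7** *Draw $T$ examples from a $C$-spread distribution, where $n\le T\le n^2$. With the supremum taken over all probes and all pseudo-expectations of level at least 3,*

$$\mathbb E\,\sup\big(\widehat{\mathrm{dev}}-\mathbb E_{\mathcal P}\,\mathrm{dev}\big)=O\Big(\sqrt{(Cn\log n)^{3/2}/T}\Big).$$

**Proof:** Let $\sigma_t$ be independent fair signs and let $Z=\sum_t\sigma_t\tilde{\mathbb E}[f_{i_t}g_{j_t}h_{k_t}]$. The product $\bar f_i\bar g_j\bar h_k$ is itself the moment of a probe made of constant functions. Symmetrization and contraction therefore bound the left side by $4\,\mathbb E\sup|Z|/T$.

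Put $G_i=\sum_{t:\,i_t=i}\sigma_tg_{j_t}h_{k_t}\in\mathcal F_2$. Cauchy–Schwarz gives

$$Z^2\le n\sum_i\tilde{\mathbb E}G_i^2\le nT+n\,\tilde{\mathbb E}\Big[\mathbf v^\top\sum_iR_i\,\mathbf v\Big]. \tag{13}$$

Here $\mathbf v_{(j,k)}=g_jh_k$, and $R_i$ is a symmetric matrix of order $n^2$. It has a term $\sigma_t\sigma_{t'}$ in position $((j_t,k_{t'}),(j_{t'},k_t))$ for each ordered pair of distinct examples $t,t'$ with query $i$. Given the sample, the $R_i$ are independent and have mean zero.

Let $\Delta_i$ be the diagonal matrix that counts the terms in each row of $R_i$. Let $\lambda$ be the largest multiplicity of a pair $(i,j)$ or $(i,k)$ in the sample. Each row has at most $\lambda^2$ terms, so Cauchy–Schwarz within the rows gives $R_i^2\preceq\lambda^2\Delta_i$.

Let $Q$ be the sum, over the queries, of the squared number of their examples. Set

$$\Gamma=\sum_i\Delta_i+\frac Q{n^2}I,\qquad Y_i=\Gamma^{-1/2}R_i\Gamma^{-1/2}.$$

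Then $\mathrm{Tr}\,\Gamma\le2Q$ and $Y_i^2\preceq(n^2\lambda^2/Q)\,\Gamma^{-1}\Delta_i$. These upper bounds do not depend on the signs, and their sum has norm at most $n^2\lambda^2/Q$. Since $\tilde{\mathbb E}\,\mathbf v^\top\Gamma\mathbf v\le\mathrm{Tr}\,\Gamma$, (10) and (13) give

$$\mathbb E_\sigma\sup Z^2\le nT+2nQ\;\mathbb E_\sigma\Big\|\sum_iY_i\Big\|=nT+O\big(n^2\lambda\sqrt{Q\log n}\big).$$

Each query has probability at most $C/n$, so $\mathbb EQ\le T+CT^2/n\le2CT^2/n$. Each pair has expected multiplicity at most $C$, so Chernoff's bound gives $\mathbb E\lambda^2=O(C^2\log^2n)$. By Cauchy–Schwarz, $\mathbb E\sup Z^2=O(T(Cn\log n)^{3/2})$. ∎

**Proof:** (of Theorem 4) Let $\epsilon'=\epsilon/(8K(3d)^3)$. Choose $S$ and $L$ so that the bound of Lemma 6 is at most $\epsilon'$, and set $\ell=S(L+1)+3$. Choose $T\ge n$ so that the bound of Lemma 7 is at most $\epsilon'$ and the bound (2) is at most $\epsilon/2$. These choices give the stated sample size and running time.

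If $T>n^2$, then $n$ is polynomial in $C$, $r$ and $1/\epsilon$. In that case we minimize the training error over $\Sigma^{2n}$ by exhaustive search, and (2) proves the claim.

Otherwise we run Algorithm 2. Its training error is at most the average of $\widehat{\mathrm{err}}(W^\omega)$ over the random pinning of Lemma 6. Apply Lemma 5 after this pinning, and average over the training examples, the pinning and the draw of the sample.

Averaging over the pinned values restores $\tilde{\mathbb E}$. The assignment $x^*$ is feasible for the program, so the violation term contributes at most $2(\mathrm{opt}_{r,\gamma}+\epsilon')$. By Lemmas 6 and 7, each probe contributes at most $2\epsilon'$. Therefore

$$\mathbb E\,\widehat{\mathrm{err}}(W)\le(3d)^3\big(2\,\mathrm{opt}_{r,\gamma}+2\epsilon'+2K\epsilon'\big)\le54d^3\,\mathrm{opt}_{r,\gamma}+\epsilon/2.$$

The output has rank at most $r$, so (2) completes the proof. ∎

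## 6. Summary

Under Assumption 1, learning a low-rank similarity efficiently takes polynomially more triplets than learning it with unbounded computation. For spread distributions with small noise, the exponent is exactly $3/2$ for learners running in quasi-polynomial time. For two-sparse queries, almost $n^2$ triplets are necessary. A gap remains when there is no noise at all.

Three questions are left open. We do not know whether Theorem 4 holds without the spread condition, or in polynomial time. For noise-free data we proved only the exponent $6/5$, on distributions that need not be spread, and we do not know whether it can be raised to $3/2$.
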